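# Second-order heavy traffic optimality for a class of multiclass queues on parallel servers

Claude

*Autonomous unpublished manuscript*

**Summary.** For a multiclass queue with feedback on parallel servers, Dacre, Glazebrook and Niño-Mora showed that the Gittins index policy stays within a constant of the optimal cost as the spare capacity $\delta$ tends to 0. We determine the optimal cost up to an error $O\{\delta\log^4(1/\delta)\}$, and construct a switching policy whose additive loss obeys the same vanishing bound. The numbers of servers and classes are fixed. We assume exponential moments, a regular approach to a critical load at which all classes are used, a unique class of lowest index and an aperiodicity condition. Under these assumptions the loss of the index policy converges to a constant, which we identify, and the loss is $O(\delta)$ if that constant is 0. A two-class example makes the constant positive for any number of servers above one. This answers in the negative a question of Frostig and Weiss.

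*Keywords*: Achievable region; Gittins index; Heavy traffic; Markov decision problem; Parallel servers; Work decomposition

## 1. Introduction

Index policies solve many single-server scheduling problems exactly. They are optimal for the multiclass queue with feedback of Klimov (1974) and for systems obeying the generalized conservation laws of Bertsimas and Niño-Mora (1996). On parallel servers they are in general only heuristics, because the order of service also affects when capacity is lost to idleness.

For a discrete time system with $N$ classes, $M$ servers and holding cost rates $c_i$, Dacre *et al.* (1999) proved that the index policy $u_G$ satisfies

$$Z^{u_G}-Z^{\rm OPT}\le \tfrac12N(M-1)(3+\hat n)\max_i c_i. \tag{1}$$

Here $Z$ is average cost and $\hat n$ bounds the mean number of customers generated by one service. They deduced that the relative loss vanishes as the traffic intensity $\rho$ tends to 1. Glazebrook and Niño-Mora (2001) and Glazebrook (2003) obtained constant bounds for related models. For general service times, Scully *et al.* (2020) and Hong and Scully (2024) gave bounds which grow like $(M-1)\log\{1/(1-\rho)\}$. None of these bounds tends to 0 in heavy traffic, so they leave the constant term of the optimal cost undetermined.

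Frostig and Weiss (1999) asked whether the true loss in (1) might be of order $1-\rho$, by analogy with the batch results of Weiss (1992). We know of no published answer. The closest work is that of Grosof and Hurtado-Lange (2025). They improve strictly on the shortest remaining processing time rule at every load, by occasionally serving a long job when few jobs are present. Their theorem compares two particular policies and does not locate the optimum.

Write $\delta=M(1-\rho)$. For fixed $M$ and $N$, under the moment, uniqueness and aperiodicity assumptions (A1)–(A3) of Section 2, we prove that

$$Z^{\rm OPT}=\frac{g_1\sigma_\delta^2}{2\delta}+g_1\beta^*+\gamma^*+O\{\delta\log^4(1/\delta)\}. \tag{2}$$

The first term is explicit. The constant $\beta^*$ comes from a *boundary problem*, in which we minimize the work present when servers are idle. The constant $\gamma^*$ comes from a *saturated problem*, in which the lowest index class never runs out. A policy which switches between solutions of these two problems attains (2). It needs two finite tables of polylogarithmic size, and the load affects only the size of table used. The relative loss is thereby reduced from $O(\delta)$ to $O\{\delta^2\log^4(1/\delta)\}$. We also find the limit of the left-hand side of (1), and show that it can be positive.

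Several ingredients are borrowed. The quadratic potentials are those of Bertsimas *et al.* (1995) and Dacre *et al.* (1999). Constant corrections arising at a boundary are familiar for uncontrolled random walks (Siegmund, 1979). Grosof *et al.* (2023) used relative values of a saturated system as test functions, and Bell and Williams (2001) used logarithmic thresholds in heavy traffic control. Our tail estimate follows the drift method of Hajek (1982), and reducing oscillation through a hitting estimate is a standard device of Doeblin type. The central new step is to show that the two auxiliary problems can be solved at almost no expense to each other.

Section 2 describes the model and splits its cost into two controllable parts. Sections 3 and 4 analyse these in turn. Section 5 contains the main theorem and the example, and Section 6 records what remains open.

## 2. The model and a decomposition of its cost

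There are $M$ servers and $N\ge2$ classes. The state is $x\in\mathbb Z_+^N$, and $|x|=\sum_i x_i$. At each integer epoch a control chooses an integer *allocation* $0\le a\le x$ with $|a|=\min(|x|,M)$. Thus $I=(M-|x|)^+$ servers are idle. Controls may use the past and may randomize. Each class $i$ customer served is replaced by an independent copy of a random vector $\mathbf n_i\in\mathbb Z_+^N$, and an independent vector $A$ of external arrivals is added. This is the setting of theorem 2 of Dacre *et al.* (1999).

The matrix $\mathbf P$ with entries $p_{ij}=E(n_{ij})$ has spectral radius less than 1. For a set $S$ of classes define

$$v_i^S=1+\sum_{j\in S}p_{ij}v_j^S\quad(1\le i\le N),\qquad R^S(x)=\sum_{i\in S}v_i^Sx_i. \tag{3}$$

We omit the superscript when $S$ contains every class. Then $R$ is the mean work in the system, and $R^S\le R$.

The laws of the $\mathbf n_i$ are fixed. The law $\mu_\delta$ of $A$ has mean $\lambda^\delta$ and is indexed by the spare capacity $\delta=M-\lambda^\delta\cdot v\in[0,\delta_0]$. We call the system with $\delta=0$ *critical*. Put $z^\delta=\lambda^\delta(\mathbf I-\mathbf P)^{-1}$ and $z=z^0$. The cost $Z^u$ of a control $u$ is the upper limit of the time average of $E\{c\cdot X(t)\}$, starting from the empty state, where all $c_i>0$. Its infimum over controls is $Z^{\rm OPT}$.

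The index order is found as follows. Let $S(1)$ contain every class, and successively put

$$g_j=\min_{i\in S(j)}\Big(c_i-\sum_{k<j}g_kv_i^{S(k)}\Big)\Big/v_i^{S(j)}.$$

Give a minimizing class the label $j$ and remove it to obtain $S(j+1)$. The index policy $u_G$ prefers higher labels. The coefficients $V^S$ of Dacre *et al.* (1999) are positive multiples of $v^S$, so this is their policy. By construction $g_j\ge0$ and

$$c\cdot x=g_1R(x)+d(y),\qquad d(y)=\sum_{j\ge2}g_jR^{S(j)}(y), \tag{4}$$

where $y=(x_2,\dots,x_N)$. We make three assumptions throughout.

**(A1)** Every $z_i$ is positive. For some $\theta>0$, the quantities $E(e^{\theta|\mathbf n_i|})$ and $\sum_k e^{\theta|k|}\mu_0(k)$ are finite, and $\sum_ke^{\theta|k|}|\mu_\delta(k)-\mu_0(k)|=O(\delta)$.

**(A2)** Only one class minimizes $c_i/v_i$. Equivalently $g_2>0$, and then $d(y)\ge g_2|y|$ controls $|y|$.

**(A3)** Run the critical system under $u_G$ from any state with at least $M$ customers. With positive probability, the first state visited which has fewer than $M$ customers is the empty state.

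### 2.1. Example

Take the $M/G/$parallel system with Bernoulli feedback of Dacre *et al.* (1999), section 3.1. Arrivals are Poisson, service times have finite support, and a class records a customer's type and attained service. Delete classes which are never visited and let $\lambda^\delta=(1-\delta/M)\lambda^0$. Then (A1) holds, and (A2) holds for all cost vectors outside finitely many hyperplanes.

Assumption (A3) holds if the possible total service requirements of an arriving customer have greatest common divisor 1. To see this, fix a finite route of positive probability for each customer present. Let nobody arrive until the population is about to fall below $M$. Thereafter let arrivals keep it at exactly $M$, so that everybody is served. Every large integer is a sum of possible service requirements. We can therefore choose these arrivals so that all $M$ servers eventually finish together, at which point nobody arrives. This finite history has positive probability.

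### 2.2. Decomposition

The letters $C$ and $\varepsilon$ denote positive constants which may change from line to line. They depend on the model, but not on $\delta$, the control, the state or the truncation level $K$ introduced below. We always take $\delta$ small and $K$ large. Let $\mathcal P_a^\delta f(x)$ be the expected value of $f$ after one step from $x$ under allocation $a$, and put $\mathcal P_a=\mathcal P_a^0$.

The mean increment of the state is $(z^\delta-a)(\mathbf I-\mathbf P)$, and $|z^\delta|=M-\delta$. Hence (3) gives

$$\mathcal P_a^\delta R-R=I-\delta,\qquad \mathcal P_aR^S-R^S=I+\sum_{i\notin S}(a_i-z_i)v_i^S. \tag{5}$$

Let $b=M\max_iv_i$. The work falls by at most $b$ in one step, and $R\ge b$ implies $I=0$. Since $E(v\cdot\mathbf n_i)=v_i-1$, we have $P(v\cdot\mathbf n_i\le v_i-1)>0$. Also $\mu_0(0)>0$ by (A3). This yields the *descent property*: from any non-empty state, under any allocation, $R$ falls by at least 1 with probability at least some constant $p_0>0$.

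For fixed $\delta>0$, equation (5) and (A1) give $\mathcal P_a^\delta e^{\eta R}\le(1-\eta\delta/2)e^{\eta R}+C$ for a small $\eta>0$ depending on $\delta$. So $E(e^{\eta R})$ is bounded in time under every control. Choose horizons along which the cost tends to $Z^u$ and the time-averaged law of state and allocation converges. Denote the limit by $P_u$, with expectation $E_u$. Telescoping gives

$$E_u(\mathcal P_a^\delta f-f)=0 \tag{6}$$

for every $f$ of polynomial growth. Define

$$\sigma_\delta^2=\operatorname{var}(v\cdot A)+\sum_iz_i^\delta\operatorname{var}(v\cdot\mathbf n_i),\qquad Z_0=\frac{g_1(\sigma_\delta^2-\delta^2)}{2\delta}.$$

**Lemma 1** (cost decomposition). For $\delta>0$, every control satisfies $E_u(I)=\delta$ and

$$Z^u=Z_0+g_1B^u+D^u,\qquad B^u=\delta^{-1}E_u\{I(R+I/2)\},\quad D^u=E_u\{d(Y)\}. \tag{7}$$

Moreover $P_u(R\le r)\le C\delta r$ for all $r\ge1$.

*Proof.* Applied to the co-ordinates, (6) gives $E_u(a)=z^\delta$ and so $E_u(I)=\delta$. Applied to $R^2$, it gives

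$$2E_u\{R(I-\delta)\}+E_u(I^2)-\delta^2+\sigma_\delta^2=0.$$

With (4), this is (7).

Now take $f=e^{-R/r}$ and use $e^{-s}\ge1-s+\frac12\{\min(s,0)\}^2$. By (5) and the descent property,

$$\mathcal P_a^\delta f-f\ge-\frac Ir+\frac{p_0}{2r^2}\,f\,1_{\{x\ne0\}}.$$

Thus $P_u(0<R\le r)\le C\delta r$. Finally $P_u(R=0)\le E_u(I)=\delta$. □

Only $B^u$ and $D^u$ depend on the control. We first minimize them separately.

## 3. The boundary problem

We use the following standard result (Puterman (1994), chapter 8). Suppose that a Markov decision problem has finitely many states and actions, and that one state is accessible from all others under every stationary control. Then the average cost optimality equation has a solution, which policy iteration finds in finitely many steps. Its constant is the minimal average cost, and its relative value function may be set to 0 at any one state.

Consider the critical system on $\{R\le K\}$. Redirect every jump out of this set to $x^K=\lfloor K/v_1\rfloor\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. By the descent property the empty state is always accessible. Let $\beta_K$ be the minimum, over stationary deterministic controls, of the average of $I(R+I/2)$ divided by the average of $I$. Clearly $0\le\beta_K\le b+M$.

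The minimal average of $I(R+I/2-\beta_K)$ is then 0. Hence there is a function $\psi_K$, vanishing at $x^K$ and extended by 0 to $\{R>K\}$, with

$$\psi_K=I(R+I/2-\beta_K)+\min_a\mathcal P_a\psi_K\qquad\text{on }\{R\le K\}. \tag{8}$$

A choice of minimizing allocations is the *boundary table*. Define $\beta_K^G$ and $\psi_K^G$ in the same way, with only the index allocation permitted.

We shall show that $\psi_K$ is nearly constant where the work is large. The reason is that the mix of customers can be rebuilt in time $O(R)$, during which the work moves by only $O(\sqrt R)$. Write $\mathcal B(r)=\{x:r\le R(x)\le r+b\}$.

**Lemma 2** (steering). There are positive constants $C_0$, $r_0$ and $p$ with the following property. Let $r_0\le r\le K/4$, $L=C_0\sqrt r$, $x\in\mathcal B(r+L)$ and $x'\in\mathcal B(r)$. For the critical system started at $x$, there are a control and a finite stopping time $\zeta$ such that

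(a) $r\le R\le K$ before $\zeta$, and $R\ge r$ at $\zeta$;

(b) $P\{X(\zeta)=x'\}\ge p$.

If $x'$ is a multiple of $\mathbf e_1$, the control may be taken to be $u_G$.

*Proof.* Call $(X-x')^+$ the *surplus*, and call class $i$ *short* if $X_i<x_i'$. Apply the index policy to the surplus alone. We shall do so only while the surplus has at least $M$ customers. Then no server is idle, $R$ is a non-negative martingale and the set of short classes can only shrink. If $x'$ is a multiple of $\mathbf e_1$ this control is $u_G$, because class 1 has lowest priority. Once $C_0$ is chosen, we take $r_0$ so large that $6b\le L\le r/2$.

Let $\tau$ be the first time that no class is short or $|R(X)-R(x)|>L-3b$. Before $\tau$ we have $r+3b\le R\le2r$. The surplus then has work at least $2b$, and so at least $2M$ customers.

While the set of short classes is a fixed non-empty set, only its complement $S$ is served. By (5), $R^S$ then has drift at most $-\min_iz_i$. Since $R^S$ is non-negative and starts at no more than $2r$, this phase has mean length at most $Cr$. There are at most $N$ phases, so $E(\tau)\le Cr$ with $C$ independent of $C_0$. The increments of $R$ have bounded conditional variance, and Chebyshev's inequality gives

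$$P[\,|R\{X(\tau)\}-R(x)|>L-3b\,]\le \frac{Cr}{(L-3b)^2}\le\frac12$$

for large $C_0$. If this event occurs, stop. At that time $R\ge r+2b$.

Otherwise $X\ge x'$, the surplus has at least $2M$ customers and $R\le K/2$. Continue until $R>K$ or the surplus has fewer than $2M$ customers. This takes finite time by the descent property. By the martingale maximal inequality, $R>K$ has conditional probability at most $\frac12$. In that case stop.

In the remaining case the surplus has between $M$ and $2M-1$ customers. For each of these finitely many vectors fix a path to 0 supplied by (A3). Adding $x'$ gives a path to $x'$, on which $R\le r+C\le K$ if $r_0$ is large. Stop on completing this path or on first deviating from it. The probability of completion is bounded below. Since $X\ge x'$ throughout the last two stages, (a) also holds. □

**Lemma 3** (decay of relative values). For all $x$,

$$|\psi_K(x)|+|\psi_K^G(x)|\le Ce^{-\varepsilon\sqrt{R(x)}}.$$

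*Proof.* Let $\psi$ be either function, with constant $\beta$, and run the redirected chain under the corresponding allocations. Then $\psi(x)-\psi(0)$ is the expected sum of $I(R+I/2-\beta)$ before the chain empties. The terms are bounded. From a state with $I>0$, the chain empties within $\lceil b\rceil$ steps with probability at least $p_0^{\lceil b\rceil}$. The mean number of non-zero terms is therefore bounded. As $\psi(x^K)=0$, we obtain $|\psi|\le C$.

Let $\overline\psi(s)$ and $\underline\psi(s)$ be the supremum and infimum of $\psi$ on $\{R\ge s\}$, and let $\omega(s)$ be their difference. If $b\le s\le K-b$, both extremes are attained on $\mathcal B(s)$. Indeed, the chain started above this band must enter it on the way to 0, and $\psi$ is a martingale until it does.

Take $r$ and $L$ as in lemma 2. For $\psi=\psi_K$, choose $x'$ to attain $\underline\psi(r)$ and $x$ to attain $\overline\psi(r+L)$. By (8), $\psi$ is a submartingale up to $\zeta$. Hence

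$$\overline\psi(r+L)\le p\,\underline\psi(r)+(1-p)\,\overline\psi(r).$$

For $\psi=\psi_K^G$, choose $x'\in\mathcal B(r)$ to be a multiple of $\mathbf e_1$. Now $\psi$ is a martingale up to $\zeta$. So, for every $x\in\mathcal B(r+L)$,

$$(1-p)\,\underline\psi(r)\le\psi(x)-p\,\psi(x')\le(1-p)\,\overline\psi(r).$$

In both cases

$$\omega(r+C_0\sqrt r)\le(1-p)\,\omega(r),\qquad r_0\le r\le K/4.$$

Each use of this inequality increases $\sqrt r$ by at most $C_0/2$. Therefore $\omega(s)\le Ce^{-\varepsilon\sqrt s}$ for $s\le K/4$. Since $\omega$ is non-increasing, this extends to $s\le K$ on halving $\varepsilon$. The result follows because $\psi=0$ on $\{R>K\}$. □

**Lemma 4** (the boundary term). The limits $\beta^*=\lim\beta_K$ and $\beta^G=\lim\beta_K^G$ exist, with errors at most $Ce^{-\varepsilon\sqrt K}$. Further,

(a) $B^u\ge\beta^*-C\delta$ for every control;

(b) $B^u\le\beta^*+C(\delta+e^{-\varepsilon\sqrt K})$ for every control which uses the boundary table whenever $R\le K$;

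(c) $|B^{u_G}-\beta^G|\le C\delta$.

*Proof.* Since $R$ falls by at most $b$, lemma 3 and (A1) give

$$|\mathcal P_a\psi_K|\le Ce^{-\varepsilon\sqrt R},\qquad|(\mathcal P_a^\delta-\mathcal P_a)\psi_K|\le C\delta e^{-\varepsilon\sqrt R}.$$

On $\{R>K\}$ both $I$ and $\psi_K$ vanish. With (8), it follows that in every state

$$I(R+I/2-\beta_K)+\mathcal P_a^\delta\psi_K-\psi_K\ge-C(\delta+1_{\{R>K\}})e^{-\varepsilon\sqrt R}.$$

For the controls in (b), the matching upper bound also holds. Lemma 1 shows that $E_u(e^{-\varepsilon\sqrt R/2})\le C\delta$. Take expectations, use (6) and divide by $\delta$. This gives

$$B^u\ge\beta_K-C(\delta+e^{-\varepsilon\sqrt K}) \tag{9}$$

for every control, and $|B^u-\beta_K|\le C(\delta+e^{-\varepsilon\sqrt K})$ for the controls in (b). The same argument bounds $|B^{u_G}-\beta_K^G|$ by this quantity.

Apply (9) at level $K'$ to a control using the table of level $K$, and let $\delta\to0$. By symmetry,

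$$|\beta_K-\beta_{K'}|\le C(e^{-\varepsilon\sqrt K}+e^{-\varepsilon\sqrt{K'}}).$$

The same holds for $\beta_K^G$. This proves the convergence and (b). Letting $K\to\infty$ with $\delta$ fixed gives (a) and (c). □

Part (b) places no restriction on what the control does when $R>K$. We shall use this freedom to minimize $D^u$.

## 4. The saturated problem

In the *saturated system* the supply of class 1 customers is unlimited. Its state is $y$, and its allocations satisfy $|a|=M$ and $a_i\le y_i$ for $i\ge2$. Whenever $I=0$ in the original system, the allocation is of this kind and $Y$ moves as in the saturated system. The two index allocations also agree at such epochs.

For $j\ge2$ let $m_j=\sum_{i<j}z_iv_i^{S(j)}>0$, and put

$$q(y)=\sum_{j\ge2}\frac{g_jR^{S(j)}(y)^2}{2m_j},\qquad \ell(y,a)=d(y)+\mathcal P_aq(y)-q(y).$$

By (5),

$$\ell(y,a)=\sum_{j\ge2}\frac{g_j}{m_j}\Big\{R^{S(j)}(y)\sum_{i<j}a_iv_i^{S(j)}+\frac12s_j(a)\Big\},$$

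where $s_j(a)$ is the mean square increment of $R^{S(j)}$. The index allocation serves a class below $j$ only when $S(j)$ has fewer than $M$ customers. With (A2), this shows that

$$\ell(y,a)\ge\varepsilon a_1|y|\ \text{ for all }a,\qquad \ell(y,a)\le C\ \text{ for the index allocation}. \tag{10}$$

The function $U=R^{S(2)}/v_1^{S(2)}$ lies between two positive multiples of $|y|$, and

$$\mathcal P_aU-U=a_1-z_1. \tag{11}$$

We need two facts about accessibility. First, let $T^\delta(y)$ be the mean time to reach 0 in the saturated system under the index policy and arrival law $\mu_\delta$. Then

$$T^\delta(y)\le C(1+|y|). \tag{12}$$

Indeed, $U$ has drift at most $-z_1/2$ while $|y|\ge M$. From each of the finitely many other states, (A3) applied to $(M,y)$ gives a path to 0 whose probability is bounded below. The number of attempts needed is thus dominated by a geometric variable, and each attempt, with the return to $\{|y|<M\}$, has bounded mean length.

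Secondly, at $\delta=0$ every $y'$ can be reached from 0 under suitable allocations. Since $z_i>0$, an external arrival can be, or have as a descendant, a class $i$ customer. Serve such a line of descent and keep all other servers on class 1. This adds a class $i$ customer without disturbing those already present. Repeating, we reach some $y\ge y'$. Then (A3), applied to $(M,y-y')$, gives a path which removes the excess.

Now restrict the critical saturated system to $\mathcal Y_K=\{y:R(0,y)\le K/2\}$. Send it to 0 whenever it leaves this set, and also with probability $e^{-K}$ at every step. Let $\gamma_K$ be the minimal average of $\ell$. There is a function $H_K$, vanishing at 0 and outside $\mathcal Y_K$, such that

$$\gamma_K+H_K(y)=\min_a\{\ell(y,a)+(1-e^{-K})\mathcal P_aH_K(y)\},\qquad y\in\mathcal Y_K. \tag{13}$$

A choice of minimizing allocations is the *saturated table*. Define $\gamma_K^G$ and $H_K^G$ by permitting only the index allocation.

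**Lemma 5** (linear growth). We have $0\le\gamma_K\le\gamma_K^G\le C$ and

$$|H_K(y)|+|H_K^G(y)|\le C(1+|y|).$$

*Proof.* The first claim follows from (10). Follow the index policy until the restricted chain reaches 0, which it does no later than the unrestricted chain. Then (10), (12) and (13) give the bound on $|H_K^G|$ and the upper bound on $H_K$.

For the lower bound choose $\Lambda>0$ with $\Lambda z_1\ge\gamma_K$ for all $K$. By (10) and (11), outside a fixed finite set $F$ containing 0,

$$\ell-\gamma_K\ge\Lambda(\mathcal P_aU-U).$$

Sending the chain to 0 can only reduce $U$. Hence, under the saturated table, $H_K+\Lambda U$ is a supermartingale until the chain enters $F$. This gives $H_K\ge\min_FH_K-\Lambda U$.

For each $y'\in F$ fix allocations and a path $0=y_0,\dots,y_n=y'$ with positive transition probabilities $\alpha_k$. The path lies in $\mathcal Y_K$ for large $K$. By (13) and the upper bound already proved,

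$$H_K(y_k)\le C+(1-e^{-K})\alpha_kH_K(y_{k+1}).$$

Induction from $H_K(0)=0$ gives $H_K(y')\ge-C$. □

By lemma 5, $(\gamma_K,H_K)$ converges pointwise along a subsequence to some $(\gamma^*,H^*)$. Here $H^*(0)=0$ and $|H^*(y)|\le C(1+|y|)$. Dominated convergence in (13) gives

$$\gamma^*+H^*(y)=\min_a\{\ell(y,a)+\mathcal P_aH^*(y)\}\qquad\text{for all }y. \tag{14}$$

In the same way we obtain $(\gamma^G,H^G)$, which satisfies (14) with only the index allocation permitted.

The minimizing allocations may serve class 1 while other customers wait. The next result shows that they nevertheless seldom let $y$ grow large.

**Lemma 6** (exits are rare). Let $w(y)$ be an allocation for each $y\in\mathcal Y_K$. Suppose that some function $H$ satisfies $|H(y)|\le C_1(1+|y|)$ everywhere and $\ell+\mathcal P_wH-H\le C_1$ on $\mathcal Y_K$. Put $Q^\delta f=\mathcal P_w^\delta(f1_{\mathcal Y_K})$, where $\delta\ge0$. Let $\nu$ be a measure on $\mathcal Y_K$ of mass at most 1, with $\nu(y)\le(\nu Q^\delta)(y)$ for all $y\ne0$. Then

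$$\nu\big[\mathcal P_w^\delta\{(1+|\cdot|)1_{\mathcal Y_K^c}\}\big]\le Ce^{-\varepsilon K},$$

where the constants depend only on $C_1$ and the model.

*Proof.* Take an integer $n\ge1$ and $y\in\mathcal Y_K$ with $|y|\ge2Mn$. In the critical saturated system, use $w$ until the exit time $\tau$ from $\mathcal Y_K$, and take $a_1=0$ afterwards. This is feasible for $n$ steps, during which $|Y(t)|\ge|y|/2$. Summing the hypothesis gives

$$E\sum_{t<n\wedge\tau}\ell\le C_1n+H(y)-E[H\{Y(n\wedge\tau)\}]\le C|y|.$$

By (10), $E\sum_{t<n}a_1(t)\le C_2$, where $C_2$ does not depend on $n$. Fix $n\ge(C_2+1)/z_1$. By (11), the change in $U$ over $n$ steps has mean at most $-1$.

This change has a uniformly bounded exponential moment. So, for a small fixed $\eta>0$, the function $f=e^{\eta U}$ satisfies $(Q^0)^nf\le(1-\eta/2)f+C$ on $\mathcal Y_K$. The additive constant covers the states with $|y|<2Mn$. By (A1), $|(Q^\delta)^nf-(Q^0)^nf|\le C\delta f$. Hence, for small $\delta$,

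$$(Q^\delta)^nf\le(1-\eta/4)f+C.$$

The measure $\nu$ is at most $\nu Q^\delta$ plus a unit mass at 0. Iterating this $n$ times gives $\nu(f)\le(1-\eta/4)\nu(f)+C$, so $\nu(f)\le C$. To finish, note that $1+|y|\le Ce^{-\varepsilon K}f(y)$ outside $\mathcal Y_K$ and that $\mathcal P_w^\delta f\le Cf$. □

**Lemma 7** (the saturated term).

(a) $\gamma_K\le\gamma^*+Ce^{-\varepsilon K}$ and $|\gamma_K^G-\gamma^G|\le Ce^{-\varepsilon K}$.

(b) $D^u\ge\gamma^*-C\delta$ for every control, and $|D^{u_G}-\gamma^G|\le C\delta$.

*Proof.* For (a), let $w$ attain the minimum in (14), and let $\nu$ be the stationary law of the restricted chain under $w$. Stationarity gives $\nu(H^*)=(1-e^{-K})\nu(Q^0H^*)$. By (14) and lemma 6,

$$|\nu(\ell)-\gamma^*|=|\nu(H^*-\mathcal P_wH^*)|\le CKe^{-K}+Ce^{-\varepsilon K}.$$

Also $\gamma_K\le\nu(\ell)$. The same argument applies to the index policy, for which $\gamma_K^G=\nu(\ell)$.

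For (b), put $h=q+H^*$. A displacement $\xi$ changes $h(y)$ by at most $C(1+|y|)(1+|\xi|)^2$. Hence (A1) gives

$$|(\mathcal P_a^\delta-\mathcal P_a)h|\le C\delta(1+|y|), \tag{15}$$

and the same holds for $q$. When $I=0$, equation (14) says that $d+\mathcal P_ah-h\ge\gamma^*$. The states with $I>0$ are finite in number and have total probability at most $\delta$. Thus (6) and (A2) give

$$D^u\ge\gamma^*-C\delta(1+D^u),$$

which proves the first claim. For $u_G$ and $h=q+H^G$ we have the equality $d+\mathcal P_ah-h=\gamma^G$ when $I=0$. This gives the two-sided bound. □

## 5. A switching policy and the optimal cost

The *switching policy* $u_K$ distinguishes three types of epoch.

(a) At a *boundary epoch*, $R\le K$. Use the boundary table.

(b) At a *saturated epoch*, $R>K$ and either $Y=0$, or $Y\in\mathcal Y_K$ and the previous epoch was saturated. Use the saturated table.

(c) Every other epoch is an *index epoch*. Use $u_G$.

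At a saturated epoch $v_1X_1>K/2$. So $X_1\ge M$ when $K\ge2b$, and the allocation is feasible. Each table has $O(K^N)$ entries and is computed from the critical system. Define

$$Z^*=Z_0+g_1\beta^*+\gamma^*,\qquad \kappa=g_1(\beta^G-\beta^*)+(\gamma^G-\gamma^*).$$

**Theorem 1** (second-order heavy traffic optimality). Assume (A1)–(A3). For all sufficiently small $\delta>0$ and all sufficiently large $K$,

(a) $Z^u\ge Z^*-C\delta$ for every control $u$;

(b) $Z^{u_K}\le Z^*+C(\delta K^2+e^{-\varepsilon\sqrt K})$;

(c) $|Z^{u_G}-Z^*-\kappa|\le C\delta$;

(d) $\beta^*$, $\beta^G$, $\gamma^*$ and $\gamma^G$ differ from the values $\beta_K$, $\beta_K^G$, $\gamma_K$ and $\gamma_K^G$ of the finite problems by at most $Ce^{-\varepsilon\sqrt K}$.

In particular, with $K=\varepsilon^{-2}\log^2(1/\delta)$,

$$|Z^{\rm OPT}-Z^*|\le C\delta\log^4(1/\delta),\qquad Z^{u_K}-Z^{\rm OPT}\le C\delta\log^4(1/\delta).$$

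*Proof.* Parts (a) and (c) follow from (7) and lemmas 4 and 7.

For (b), lemma 4 already bounds $B^{u_K}$, so it remains to bound $D=D^{u_K}$. The state and the type of the epoch together form a Markov chain. We include the type in the limit defining $P_{u_K}$, which is then a stationary law for this chain. Let $\pi_B$ and $\pi_G$ be the probabilities of boundary and index epochs. Let $\nu(y)$ be the probability of a saturated epoch with $Y=y$. By lemma 1,

$$\pi_B\le C\delta K. \tag{16}$$

A saturated epoch with $Y\ne0$ must follow another saturated epoch. Hence lemma 6 applies to $\nu$, with $w$ the saturated table and $H=H_K$.

Consider the function equal to $T^\delta(Y)$ at index epochs and to 0 otherwise. Its drift is at most $-1$ at an index epoch. By (12), its drift is at most $CK$ at a boundary epoch. From a saturated epoch it can increase only if $Y$ leaves $\mathcal Y_K$. Its mean drift is 0, so (12) and lemma 6 give

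$$\pi_G\le CK\pi_B+Ce^{-\varepsilon K}. \tag{17}$$

By (6), $D=E_{u_K}(d+\mathcal P_a^\delta q-q)$. The integrand is at most $CK$ at boundary epochs. At other epochs it is at most $\ell+C\delta(1+|Y|)$, by (15). Since $\ell\le C$ at index epochs,

$$D\le\nu(\ell)+C\{K\pi_B+\pi_G+\delta(1+D)\}. \tag{18}$$

Recall that $H_K$ vanishes at 0 and outside $\mathcal Y_K$. By stationarity and the definition of the types,

$$\nu(H_K)=E_{u_K}\big[H_K\{Y(t+1)\};\ t\text{ is saturated and }t+1\text{ is not a boundary epoch}\big].$$

As $|H_K|\le CK$, this differs from $\nu(\mathcal P_w^\delta H_K)$ by at most $CK\pi_B$. Also $|(\mathcal P_w^\delta-\mathcal P_w)H_K|\le C\delta K$. Integrating (13) against $\nu$, and using $\gamma_K\ge0$, we obtain

$$\nu(\ell)\le\gamma_K+CK(\pi_B+\delta+e^{-K}). \tag{19}$$

For small $\delta$, inequalities (16)–(19) combine to give

$$D\le\gamma_K+C(\delta K^2+e^{-\varepsilon K}). \tag{20}$$

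Part (b) now follows from lemma 7, part (a).

For (d), compare (20) with $D\ge\gamma^*-C\delta$ and let $\delta\to0$. This gives $\gamma_K\ge\gamma^*-Ce^{-\varepsilon K}$. The other estimates are in lemmas 4 and 7. The final assertions follow from (a) and (b). □

Theorem 1 identifies the best constant that can stand in (1) in the heavy traffic limit. Both differences in the definition of $\kappa$ are non-negative, since the index policy is available in each auxiliary problem. Also $\sigma_0^2>0$, because at $\delta=0$ the variable $v\cdot A$ has mean $M$ and can equal 0. Hence $Z^{\rm OPT}\sim g_1\sigma_0^2/(2\delta)$, and we have the following consequence.

**Corollary 1** (limiting loss of the index policy). Under (A1)–(A3), for small $\delta>0$,

$$\kappa-C\delta\log^4(1/\delta)\le Z^{u_G}-Z^{\rm OPT}\le\kappa+C\delta.$$

Thus the loss of $u_G$ is $O(\delta)$ if $\beta^G=\beta^*$ and $\gamma^G=\gamma^*$, and otherwise it has a positive limit. With $K$ chosen as at the end of theorem 1,

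$$\frac{Z^{u_G}}{Z^{\rm OPT}}=1+\frac{2\kappa}{g_1\sigma_0^2}\,\delta+o(\delta),\qquad \frac{Z^{u_K}}{Z^{\rm OPT}}=1+O\{\delta^2\log^4(1/\delta)\}.$$

### 5.1. An example with positive limiting loss

Let $N=2$ and $c_1=c_2=1$. After one service a class 1 customer joins class 2, and a class 2 customer leaves. The classes have independent Poisson arrivals with positive rates, scaled as in Section 2.1. Then $v=(2,1)$, assumptions (A1)–(A3) hold, and $u_G$ is the shortest remaining processing time rule.

**Theorem 2** (the loss need not vanish). In this example $\kappa>0$ for every $M\ge2$.

*Proof.* Let $u_L$ give priority to class 1. Run $u_L$ and $u_G$ from the empty state with the same arrivals. Let $A(t)$ be the arrivals first available at epoch $t$, and let $W(t)=R-|a|$ be the work left after the service at that epoch. Every control satisfies

$$W(t)\ge\max\{W(t-1)+2A_1(t)+A_2(t)-M,\ A_1(t)\}.$$

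Under $u_L$ equality holds. If no server is idle at $t$, then $W(t)$ equals the first expression. If a server is idle, no class 1 customer was left waiting at $t-1$, since $M$ class 1 services would then have produced $M$ class 2 customers. In that case $W(t)=A_1(t)$. By induction, the work under $u_G$ exceeds that under $u_L$ by some $\Delta(t)\ge0$.

The pair of systems therefore regenerates whenever the $u_G$-system is empty. We have $P_{u_G}(I>0)\ge\delta/M$, so the descent property gives $P_{u_G}(X=0)\ge\varepsilon\delta$. The mean cycle length is thus at most $C/\delta$.

With probability bounded below, the first three arrival vectors of a cycle are $(1,M)$, $(0,0)$ and $(0,2M)$. After the first service, $u_G$ leaves one class 1 customer and $u_L$ leaves two class 2 customers. After the second, $u_G$ leaves one unit of work and $u_L$ leaves none. When the third vector has arrived, $\Delta=1$ and the work under $u_L$ is $2M$.

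While the latter work is at least $2M$, no server is idle under $u_L$. So $\Delta$ cannot decrease and the cycle cannot end. During this period that work is a random walk with drift $-\delta$. By Wald's identity the period has mean length at least $1/\delta$. The expected sum of $\Delta$ over a cycle is therefore at least $\varepsilon/\delta$.

By the renewal reward theorem, the long-run mean of $\Delta$ is bounded away from 0 as $\delta\to0$. By (4) and (7), this mean is $B^{u_G}-B^{u_L}$. Lemma 4 now gives $\beta^G>\beta^*$. □

Hence the rate suggested by Frostig and Weiss (1999) fails for the index policy, even within the Poisson example of Dacre *et al.* (1999). Under (A1)–(A3), the switching policy attains it up to a factor $\log^4(1/\delta)$.

## 6. Comments and open problems

Inequality (1) is explicit, holds at all loads and needs none of (A1)–(A3). Our results are sharper in heavy traffic, but their constants depend on the model, and we claim no uniformity in $M$ or $N$.

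The fourth power of the logarithm arises from the square root in lemma 3. Exponential decay there would reduce it to the second power. We do not know the exact order of the error in (2).

If (A2) fails, several classes can hold the bulk of the work, and the saturated problem would need constraints on their service rates. If (A3) fails, long periods without idleness may preserve a parity which was fixed at the boundary, and the two auxiliary problems could then interact. We have not determined the constant term in either case.
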